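# Darling–Erdős-type CUSUM procedures without dimension reduction: an exact condition on the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standardised cumulative sums (CUSUM) statistic for observations in a separable Banach space, without projecting the data. For real observations the Darling–Erdős theorem is an invariance principle: under Einmahl's optimal moment condition, the critical values depend only on the variance. We determine exactly the norms for which this remains true, uniformly over natural classes of laws. The criterion is the inequality $E\|x+G\|\le\|x\|+C\{(E\|G\|)^2+\sigma(G)\}$ for centred Gaussian vectors $G$ with weak standard deviation $\sigma(G)$. It holds in $L^p$ for $2\le p<\infty$, in $c_0$ and for the norm of compact operators. It fails in $L^p$ for $p<2$, in $C[0,1]$, and after an arbitrarily small renorming of any infinite-dimensional space.

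Moreover, we obtain the fully functional Darling–Erdős theorem for noncausal $L^\kappa$-$m$-approximable time series under the best possible polynomial rate, and we answer a question of Dierickx and Einmahl.

## 1 Introduction

Standardised CUSUM statistics are a basic tool of change-point analysis because they remain sensitive near the ends of the sample (cf. Csörgő & Horváth (1997)). Torgovitski (2014) derived their Darling–Erdős-type limit for functional time series projected on a fixed number of long run principal components. He also noted that no such theorem was available for the curves themselves. This leaves two questions.

- Does the limit theorem survive if the projection is dropped and the CUSUM is measured in the norm of the function space?
- Is it still an invariance principle, so that the covariance operator determines the critical values?

For i.i.d. real variables the theorem goes back to Darling & Erdős (1956). Einmahl (1989) showed that it holds if and only if $EY^21\{|Y|>t\}=o(1/\log\log t)$. Euclidean norms were treated by Horváth (1993) and, under Einmahl's condition, by Dierickx & Einmahl (2018). In Hilbert space there are related integral tests for sums (Einmahl (1991)) and for Gaussian processes (Albin (1992)). Kuelbs & Zinn (2018) obtained almost sure results for Gaussian vectors in Banach spaces. They named non-Euclidean norms and the geometry of the space as obstacles to a Darling–Erdős theorem. Fully functional tests such as those of Kirch, Ranošová & Wendler (2026) rest on the functional central limit theorem, which does not cover the standardised statistic.

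This article answers both questions.

1. We characterise the norms for which Einmahl's theorem extends to Banach spaces (Theorem 3.1). The condition plays the role that type 2 plays for the central limit theorem (Hoffmann-Jørgensen & Pisier (1976)), but neither property implies the other.
2. In $C[0,1]$ there is a bounded law satisfying the central limit theorem for which the test with Gaussian critical values rejects a true hypothesis with probability tending to one along a subsequence (Theorem 3.3).
3. Einmahl's condition is necessary for the Euclidean theorem in every dimension (Proposition 3.4). Dierickx & Einmahl (2018) left this open.
4. We prove the fully functional limit theorem under $L^\kappa$-$m$-approximability (Theorem 4.1). It needs neither causality nor gaps between eigenvalues, and the exponent $\gamma>2$ of Torgovitski (2014) is lowered to the sharp $\gamma>1/2$.

**Notation 1.** Let $B\ne\{0\}$ be a real separable Banach space and $\mathcal F$ the closed unit ball of its dual. For a centred random element $Y$ with independent copies $Y_i$, put
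$$S_k=\sum_{i\le k}Y_i,\qquad Z_k=Z_k(Y)=\frac{S_k}{\sqrt k},\qquad M_n=M_n(Y)=\max_{k\le n}\|Z_k\|,$$
$$\sigma^2(Y)=\sup_{f\in\mathcal F}Ef(Y)^2,\qquad \rho(Y)=\sup_kE\|Z_k\|.$$
Throughout,
$$u=u_n=(2\log\log n)^{1/2},\qquad \ell_n=\log n\cdot\log\log n .$$

We observe $X_i=\mu_i+Y_i$, $1\le i\le n$, and test $H_0:\mu_1=\dots=\mu_n$ against a single change in the mean. Except in Section 4, the errors are i.i.d. with a law from a class of the following kind.

**Assumption (M).** $\mathcal P$ is a class of centred laws on $B$ such that:

- (i) $\inf_{\mathcal P}\sigma(Y)>0$ and $\sup_{\mathcal P}E\|Y\|^2<\infty$;
- (ii) the laws of $Z_k$, for all $k\ge1$ and all members of $\mathcal P$, form a tight family;
- (iii) $\sup_{\mathcal P}\sup_{f\in\mathcal F}Ef(Y)^21\{|f(Y)|>t\}=o(1/\log\log t)$ as $t\to\infty$.

For a single law, (ii) is the central limit theorem, which follows from (i) in spaces of type 2. Condition (iii) is Einmahl's condition for the one-dimensional marginals. By (ii), $Z_k$ converges in law to a Gaussian vector $G=G_Y$ with the covariance of $Y$. We write
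$$Q(x)=P(\|G\|>x).$$

*The article is organised as follows.* Section 2 introduces the condition on the norm. Section 3 contains the test and the main theorem, and Section 4 treats dependent errors. The proofs are collected in Section 5.

## 2 Essentially 2-smooth norms

A norm is *2-smooth* if $\|x+y\|+\|x-y\|\le2+C\|y\|^2$ whenever $\|x\|=1$. The property we need also tolerates corners, as long as they involve few directions.

**Definition 2.1.** The norm of $B$ is *essentially 2-smooth* if for every compact $K\subset B\setminus\{0\}$ there is a constant $C_K$ such that
$$E\|x+G\|\le\|x\|+C_K\big\{(E\|G\|)^2+\sigma(G)\big\}\tag{2.1}$$
for all $x\in K$ and all centred Gaussian vectors $G$ in $B$.

This property passes to closed subspaces.

**Proposition 2.2.**

1. The following norms are essentially 2-smooth: all norms on finite-dimensional spaces; all 2-smooth norms, in particular those of Hilbert spaces and of $L^p$, $2\le p<\infty$; the operator norm on the compact operators of a separable Hilbert space; the norm of $c_0$.
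2. The norms of $\ell^p$ and $L^p[0,1]$ for $1\le p<2$, and the norm of $C[0,1]$, are not essentially 2-smooth.
3. Every infinite-dimensional $B$ has equivalent norms, arbitrarily close to the given one, that are not essentially 2-smooth.

**Remark 2.3.** The property therefore depends on the norm itself, and not only on the topology. A related sensitivity of Berry–Esseen rates to renormings of Hilbert space was found by Rhee & Talagrand (1984).

## 3 The testing procedure

We work with the fully functional statistic
$$T_n=\max_{1\le k<n}\Big(\frac{n}{k(n-k)}\Big)^{1/2}\Big\|\sum_{i=1}^k(X_i-\bar X_n)\Big\|.$$

**Theorem 3.1.** For a separable Banach space $B$ the following are equivalent.

(a) The norm is essentially 2-smooth.

(b) For every class $\mathcal P$ satisfying (M),
$$\sup_{\mathcal P}\sup_x\big|P(M_n\le x)-\exp(-\ell_nQ(x))\big|\to0.\tag{3.1}$$

(c) For every class $\mathcal P$ satisfying (M), under $H_0$,
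$$\sup_{\mathcal P}\sup_x\big|P(T_n\le x)-\exp(-2\ell_nQ(x))\big|\to0.\tag{3.2}$$

(d) For every class $\mathcal P$ satisfying (M), the Kolmogorov distance between the laws of $M_n$ under two members of $\mathcal P$ with equal covariances tends to zero, uniformly over such pairs.

If (a) fails, there is a class satisfying (M) for which each of the three suprema in (b)–(d) has upper limit 1.

**Remark 3.2.** Let $\ell_nQ(c_n)=1$. By Lemma 5.1 below, (3.1) is equivalent to the Gumbel limit
$$P\big(u(M_n-c_n)/\sigma(Y)\le y\big)\to\exp(-e^{-y}).$$
The critical value $c_n(\alpha)$ for $T_n$ at level $\alpha$ is defined by
$$2\ell_nQ(c_n(\alpha))=-\log(1-\alpha).$$
It is a quantile of the norm of a single Gaussian vector, and it equals $\sigma(Y)u+O(1)$. Evaluating the CUSUM at the change point $k^*$ shows that a change $\Delta$ is detected as soon as $(k^*(n-k^*)/n)^{1/2}\|\Delta\|-\sigma(Y)u\to\infty$, whatever its direction. We treat the covariance as given and do not discuss its estimation.

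The necessity of (a) refers to uniformity over a class. In the classical spaces where (a) fails, a single bounded law is already a counterexample.

**Theorem 3.3.** Let $0<\alpha<1$ and let $H_0$ hold. In each of the following cases there is a bounded symmetric law satisfying (M) with the stated property.

1. In $L^p[0,1]$, $1\le p<2$: $\liminf_nP(T_n>c_n(\alpha))=0$.
2. In $C[0,1]$: $\limsup_nP(T_n>c_n(\alpha))=1$.

The moment condition (iii) cannot be weakened. Dierickx & Einmahl (2018, Theorem 2.2) proved the next statement with $O$ in place of $o$.

**Proposition 3.4.** Let $Y$ be a centred vector in Euclidean $\mathbb R^d$ with identity covariance. If (3.1) holds for its law, then $E|Y|^21\{|Y|>t\}=o(1/\log\log t)$.

## 4 Weakly dependent time series

Now let $Y_i=F(\dots,\varepsilon_{i-1},\varepsilon_i,\varepsilon_{i+1},\dots)$ be centred, with i.i.d. innovations $\varepsilon_i$ and $E\|Y_0\|^\kappa<\infty$. Let $Y_0^{(m)}$ arise from $Y_0$ by replacing all $\varepsilon_j$, $|j|>m$, with independent copies. The series is *$L^\kappa$-$m$-approximable with rate $m^{-\gamma}$* if
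$$\big(E\|Y_0-Y_0^{(m)}\|^\kappa\big)^{1/\kappa}=O(m^{-\gamma}).$$
We define $S_k$, $Z_k$, $M_n$ and $T_n$ from this series as before.

**Theorem 4.1.** Let $B$ be of type 2 with an essentially 2-smooth norm, for instance $B=L^p[0,1]$ with $2\le p<\infty$. Let $\{Y_i\}$ be $L^\kappa$-$m$-approximable with $\kappa>2$ and $\gamma>1/2$. Then $Z_k$ converges in law to a centred Gaussian vector $G$, whose covariance is the long run covariance. If $G\ne0$, then (3.1) and (3.2) hold for this series.

The value $\gamma=1/2$ is not admissible. The Gaussian series $Y_i=\sum_{j\ge1}\varepsilon_{i-j}/j$ has this rate, and $\mathrm{Var}(Z_k)\to\infty$.

In Hilbert space the constants are explicit. Put $a(t)=(2\log t)^{1/2}$ and $b_d(t)=2\log t+\frac d2\log\log t-\log\Gamma(d/2)$.

**Corollary 4.2.** Let $B$ be a Hilbert space, and let the errors be i.i.d. with (M) or as in Theorem 4.1. Let $\lambda_1=\dots=\lambda_d>\lambda_{d+1}\ge\dots$ be the eigenvalues of the covariance of $G$. Then, under $H_0$,
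$$P\Big(a(\log n)\frac{T_n}{\sqrt{\lambda_1}}-b_d(\log n)+\frac12\sum_{j>d}\log\Big(1-\frac{\lambda_j}{\lambda_1}\Big)\le x\Big)\to\exp(-2e^{-x}).$$

## 5 Proofs

We use Gaussian isoperimetry and concentration, the inequalities of Anderson and Sudakov, symmetrisation and the contraction principle as in Ledoux & Talagrand (1991). In particular, $\mathrm{Var}\|x+G\|\le\sigma^2(G)$ and $E\|G\|^2\le3(E\|G\|)^2$. We also need the following results, in which $\Phi$ is the standard normal distribution function.

- **(T1)** (Ehrhard (1983).) The function $x\mapsto\Phi^{-1}(P(\|G\|\le x))$ is concave.
- **(T2)** (Borell (1985); see also Neeman (2014).) Among sets of given standard Gaussian measure in $\mathbb R^N$, a half-space maximises the probability that the stationary Ornstein–Uhlenbeck process lies in the set at finitely many given times.
- **(T3)** (Royen (2014).) A centred Gaussian measure $\nu$ satisfies $\nu(K\cap L)\ge\nu(K)\nu(L)$ for closed symmetric convex sets $K,L$.
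- **(T4)** (Einmahl & Li (2008, Theorem 3.1).) Let $v_1,\dots,v_k$ be independent and centred in $B$, with partial sums $R_j$ and $\sup_{\mathcal F}\sum_iEf(v_i)^2\le s^2$. Then, with an absolute constant $C$,
$$P\big(\max_j\|R_j\|\ge2E\|R_k\|+t\big)\le e^{-t^2/(3s^2)}+Ct^{-3}\sum_iE\|v_i\|^3 .$$
- **(T5)** (Yurinskii's coupling; Pollard (2002, Chapter 10, Theorem 10).) A sum of independent centred vectors $\xi_i$ in $\mathbb R^D$ can be coupled with a Gaussian vector of equal covariance so that their distance exceeds $3t$ with probability at most $C(Dt^{-3}\sum_iE|\xi_i|^3)^{1/2}$.

Statements (T2) and (T3) extend to balls of $B$ by approximating the norm with maxima of finitely many functionals. We fix a measurable choice of norming functionals $f_z\in\mathcal F$, so that $f_z(z)=\|z\|$.

### 5.1 Preliminaries

Uniformity over a class is the same as convergence along every sequence of its members. In Sections 5.1–5.3 the law of $Y$ may therefore depend on $n$. We rescale so that $\sigma(Y)=1$.

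Under (M), the Efron–Stein inequality gives $\mathrm{Var}\|Z_k\|\le2E\|Y\|^2$. Together with tightness, this shows that $\sup_kE\|Z_k\|^2$, $\rho(Y)$ and $E\|G\|^2$ are uniformly bounded.

A sequence $x=x_n$ is called a *level* if $\ell_nQ(x_n)\to\tau$ for some $\tau\in(0,\infty)$. By monotonicity, (3.1) follows once $P(M_n\le x)\to e^{-\tau}$ is shown for all levels.

**Lemma 5.1.** If $\sigma(G)=1$ and $E\|G\|\le C_0$, there is a constant $C_1=C_1(C_0)$ such that $-\log Q$ is locally Lipschitz on $[C_1,\infty)$, with
$$|(-\log Q)'(t)-t|\le C_1\quad\text{a.e.}$$
Levels exist for every $\tau$. They satisfy $x=u+O(1)$ and $\ell_nQ(x+y/u)\to\tau e^{-y}$.

*Proof.* Let $z(t)=\Phi^{-1}(1-Q(t))$, and let $\mu\le2C_0$ be a median of $\|G\|$. Comparison with linear functionals gives $z(t)\le t$. Isoperimetry gives $z(t)\ge t-\mu$ for $t\ge\mu$. Since $z$ is concave by (T1), it follows that $1\le z'(t)\le t/(t-\mu)$ for almost all $t>\mu$. Now use $\Phi'(z)/(1-\Phi(z))=z+O(1/z)$. For a level, $z(x)=u+o(1)$, which gives the last assertions. ∎

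Put $\psi(w)=\min(w,w^3)$.

**Lemma 5.2.** In the setting of (T4), let $q\le\|\cdot\|$ be a seminorm and $\beta=\sum_iE\psi(\|v_i\|/t)$. Then
$$P\big(\max_jq(R_j)>2Eq(R_k)+t\big)\le e^{-t^2/(12s^2)}+C\beta .$$

*Proof.* We may assume $\beta\le1/16$. Let $v_i'$ be the centred version of $v_i1\{\|v_i\|\le t\}$, with partial sums $R_j'$. Then $E\sum_i\|v_i-v_i'\|\le2t\beta$. Hence this sum exceeds $t/4$ with probability at most $8\beta$, and $2Eq(R_k')\le2Eq(R_k)+t/4$. Apply (T4) with $t/2$ to the $v_i'$ in the Banach space generated by $q$. ∎

We have $\psi(w)/w^2=\min(w,1/w)$. So if $k$ runs through a sequence with successive ratios at least $1+\eta$, where $0<\eta\le1$, summing two geometric series gives
$$\sum_kk\,E\psi\Big(\frac{\|Y\|}{t\sqrt k}\Big)\le\frac{C\,E\|Y\|^2}{\eta t^2}.\tag{5.1}$$
Let $I$ be a set of integers covered by $J$ dyadic intervals $(2^{j-1},2^j]$. For any centred $Y$, Lemma 5.2 and (5.1) yield
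$$P\Big(\max_{k\in I}\|Z_k\|>\sqrt2\,(2\rho(Y)+t)\Big)\le J\exp\Big(-\frac{t^2}{12\sigma^2(Y)}\Big)+\frac{C\,E\|Y\|^2}{t^2}.\tag{5.2}$$

Set $k_n=\exp((\log n)^{1/100})$. Taking $t=u/4$ in (5.2), and noting that $e^{-u^2/192}=(\log n)^{-1/96}$, we get
$$P\big(\max_{k\le k_n}\|Z_k\|>u/2\big)\to0.\tag{5.3}$$
For fixed $h>0$ define
$$\mathcal G=\{\lceil ne^{-jh/u^2}\rceil:j\ge0\}\cap[k_n,n],\qquad M^{\mathcal G}=\max_{k\in\mathcal G}\|Z_k\|.$$
Then $|\mathcal G|\sim2\ell_n/h$, and neighbouring points of $\mathcal G$ have ratio $1+(h+o(1))/u^2$, uniformly. The next lemma adapts Lemma 5.1 of Dierickx & Einmahl (2018).

**Lemma 5.3.** For a level $x$, $\delta>0$ and $h\le\delta/4$,
$$P(M_n>x+\delta/u)\le P(M^{\mathcal G}>x)+8h/\delta^2+o(1).$$

*Proof.* Let $\nu$ be the first $k\ge k_n$ with $\|Z_k\|>x+\delta/u$. On $\{\nu\le n\}$, let $k'$ be the first grid point with $k'\ge\nu$. For large $n$ we have $k'/\nu\le1+2h/u^2$ and $x+\delta/u\le2u$. With $f=f_{S_\nu}$ this gives
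$$\|Z_{k'}\|>x+\frac{\delta}{2u}+\frac{f(S_{k'}-S_\nu)}{\sqrt{k'}}.$$
Given the observations up to $\nu$, the last term is centred with variance at most $2h/u^2$. Apply Chebyshev's inequality and (5.3). ∎

### 5.2 Gaussian observations

**Proposition 5.4.** In every separable Banach space, (3.1) holds uniformly over centred Gaussian laws with $\sigma(G)$ bounded below and $E\|G\|$ bounded above.

*Proof.* The lemmas above used (M) only through moment bounds, so they apply here. Let $x$ be a level.

*Upper bound.* The $Z_k$ are an Ornstein–Uhlenbeck process observed at the times $\log k$. By (T2),
$$P(M_n\le x)\le P\big(\max_{k\le n}s_k/\sqrt k\le z\big),$$
where $s_k$ is a standard Gaussian random walk and $1-\Phi(z)=Q(x)$. Since $\ell_n(1-\Phi(z))\to\tau$, the classical one-sided Darling–Erdős theorem says that the right-hand side tends to $e^{-\tau}$.

*Lower bound.* Fix $R$ and consider consecutive grid points $k(0)<\dots<k(R)$. Condition on $\|Z_{k(0)}\|>x$ and put $f=f_{Z_{k(0)}}$. By Lemma 5.1, $u(\|Z_{k(0)}\|-x)$ converges in law to a standard exponential variable $\mathcal E$.

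For $s<1$, the supremum of $g(G)$ over those $g\in\mathcal F$ with variance at most $s^2$ exceeds $x$ with probability at most
$$\exp\big(-(x-E\|G\|)^2/(2s^2)\big)=o(Q(x)).$$
So the variance of the functional $f$ tends to 1 in conditional probability. Now write
$$f(Z_{k(i)})=\sqrt{k(0)/k(i)}\,\|Z_{k(0)}\|+f(S_{k(i)}-S_{k(0)})/\sqrt{k(i)}.$$
It follows that $(u(f(Z_{k(i)})-x))_{i\le R}$ converges in conditional law to $(\mathcal E+w_i)_{i\le R}$, where $w$ is an independent random walk with $N(-h/2,h)$ steps. Hence, uniformly in $k(0)$,
$$P\big(\|Z_{k(0)}\|>x,\ \max_{1\le i\le R}\|Z_{k(i)}\|\le x\big)\le(\vartheta_R+o(1))\,Q(x),$$
where $\vartheta_R=P(\mathcal E+\max_{1\le i\le R}w_i\le0)$.

The variable $w^*=\max_{i\ge1}w_i$ is integrable. It has the law of $w_1+(w^*)^+$ with independent summands, so $E(w^*)^-=h/2$. Thus
$$\lim_R\vartheta_R=P(\mathcal E\le(w^*)^-)\le h/2 .$$

Split $\mathcal G$ into blocks of $r>R$ consecutive points. Decomposing by the last exceedance, a block contains an exceedance of $x$ with probability at most $(R+r\vartheta_R+o(1))Q(x)$. By (T3),
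$$\liminf_nP(M^{\mathcal G}\le x)\ge\exp\Big(-\frac{2\tau}h\Big(\frac Rr+\vartheta_R\Big)\Big).$$
Letting $r\to\infty$ and then $R\to\infty$ gives the bound $e^{-\tau}$.

Apply this to the level $x-\delta/u$ and use Lemma 5.3. We obtain $\liminf_nP(M_n\le x)\ge\exp(-\tau e^\delta)-8h/\delta^2$. Let $h\to0$ and then $\delta\to0$. ∎

### 5.3 Sufficiency in Theorem 3.1

Conditioning on a finite partition is a standard device for limit theorems in Banach spaces (cf. Ledoux & Talagrand (1991)). We need a quantitative version.

**Lemma 5.5.** Under (M) there is a Borel function $\zeta=\zeta_n(Y)$ with at most $D=k_n^{o(1)}$ values, each of probability at least $D^{-3}$, such that $A=E[Y\mid\zeta]$ and $V=Y-A$ satisfy
$$\sigma(V)=o(1/u),\qquad\rho(V)\to0 .$$

*Proof.* Fix $\eta>0$. By tightness and the bound on second moments, there is a compact set $K$ with $E\|Z_k\|1\{Z_k\notin K\}\le\eta/4$ for all $k$ and all laws. Partition $\mathcal F$ into sets $\mathcal F_1,\dots,\mathcal F_{N}$, $N=N(\eta)$, such that the seminorm
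$$q(z)=\max_i\sup_{f,g\in\mathcal F_i}(f-g)(z)$$
is at most $\eta/2$ on $K$. Then $Eq(Z_k)\le\eta$ and $Eq(G)\le\eta$.

Apply Sudakov's inequality to each $\mathcal F_i$. It shows that $\mathcal F$ has an $\epsilon$-net, in the metric of $L^2$ under the law of $Y$, with at most $N\exp(C\eta^2/\epsilon^2)$ points. Since $\eta$ is arbitrary, we can choose $\epsilon_n=o(1/u)$ and an $\epsilon_n$-net with
$$N_n=e^{o(u^2)}=(\log n)^{o(1)}$$
points.

Let $c=\lceil\exp((\log n)^{1/200})\rceil$. For each $f$ in the net, round $f(Y)1\{|f(Y)|\le c\}$ to the nearest multiple of $1/c$. The resulting vector has at most $D=(3c^2)^{N_n}=k_n^{o(1)}$ values. Replace all values of probability below $D^{-3}$ by the most likely one, and call the result $\zeta$. This alters the vector with probability at most $D^{-2}\le c^{-4}$.

For every $f\in\mathcal F$, $(Ef(V)^2)^{1/2}$ is the $L^2$-distance from $f(Y)$ to the functions of $\zeta$. Therefore
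$$\sigma(V)\le\epsilon_n+\sup_{\mathcal F}\big(Ef(Y)^21\{|f(Y)|>c\}\big)^{1/2}+3/c .$$
This is $o(1/u)$ by (iii), because $\log\log c\sim u^2/400$.

Finally, pick $f_i\in\mathcal F_i$, so that $\|z\|\le q(z)+\max_i|f_i(z)|$. Jensen's inequality gives $Eq(Z_k(V))\le2\eta$. Hence $\rho(V)\le2\eta+\sqrt N\sigma(V)$, and $\eta$ was arbitrary. ∎

**Proof of (a) ⇒ (b).** Fix a level $x$, $\delta\in(0,1)$ and $h\le\delta/4$. Write $Y_i=A_i+V_i$ as in Lemma 5.5, with labels $\zeta_i$ and $\pi_c=P(\zeta=c)$. Both $A$ and $V$ satisfy the central limit theorem, and they are uncorrelated. So $G$ has the law of $G_A+G_V$ with independent summands.

*Step 1: Gaussian coupling.* The vector $A$ is the image of $(1\{\zeta=c\}-\pi_c)_c\in\mathbb R^D$ under a linear map of norm at most $CD^2$. Apply (T5) independently to the sums of these indicator vectors between consecutive points of $\{0\}\cup\mathcal G$. For the increment ending at $k$, take $t=k^{5/12}$.

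This yields vectors $a_k$, $k\in\mathcal G$, jointly distributed as the $Z_k(G_A)$. Outside an event of probability at most $C|\mathcal G|\sqrt D\,k_n^{-1/8}=o(1)$, they satisfy
$$\max_{k\in\mathcal G}\|Z_k(A)-a_k\|\le CD^2|\mathcal G|\,k_n^{-1/12}=o(1/u).$$
We construct the $a_k$ from the labels and independent auxiliary variables, and let $\mathcal H$ be the $\sigma$-field that these generate. Given $\mathcal H$, the $V_i$ are independent and centred, and the law of $V_i$ depends only on $\zeta_i$.

Let $R_k$ denote either $Z_k(V)$, or $Z_k(G_V)$ formed from a sample independent of $\mathcal H$. Put
$$M^A=\max_{k\in\mathcal G}\|a_k\|,\qquad M^R=\max_{k\in\mathcal G}\|a_k+R_k\|.$$
In the first case $M^R=M^{\mathcal G}(Y)+o_P(1/u)$. In the second case $M^R$ has the law of $M^{\mathcal G}(G)$. We show that in both cases
$$P(M^R\le M^A-\delta/u)\to0,\qquad P(M^A\le x,\ M^R>x+\delta/u)\to0.\tag{5.4}$$

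*Step 2: Conditional moments.* Let $\Omega_n\in\mathcal H$ be the event that, for all $k\in\mathcal G$, each label $c$ occurs at most $2k\pi_c$ times up to time $k$. Since $k_n\pi_c\ge k_n^{1-o(1)}$, Chernoff's bound gives $P(\Omega_n)\to1$.

We work on $\Omega_n$ from now on, and write $E_{\mathcal H}$ for conditional expectation. For nonnegative $\varphi$,
$$\sum_{i\le k}E_{\mathcal H}\varphi(V_i)\le2kE\varphi(V).$$
In particular, $E_{\mathcal H}f(R_k)^2\le2\sigma^2(V)=o(u^{-2})$ for all $f\in\mathcal F$. Apply this at the index $k$ attaining $M^A$, with $f=f_{a_k}$. Chebyshev's inequality gives the first part of (5.4).

Let $g_i$ be independent standard normal variables. Writing $|g_i|=\int_0^\infty1\{|g_i|>t\}\,dt$ and using symmetrisation gives the multiplier bound
$$E\Big\|\sum_{i\le k}g_iV_i\Big\|\le2\rho(V)\int_0^\infty\sqrt{kP(|g_1|>t)}\,dt\le C\rho(V)\sqrt k.$$
The conditional expectation of this norm is nondecreasing in the label counts. With probability at least $1/2$, a sample of size $4k$ contains every label $c$ at least $2k\pi_c$ times. Consequently $\Gamma_k=k^{-1/2}\sum_{i\le k}g_iV_i$ satisfies
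$$E_{\mathcal H}\|\Gamma_k\|\le C\rho(V).\tag{5.5}$$

Given the $V_i$, the vector $\Gamma_k$ is Gaussian with weak variance $\hat\sigma_k^2=\sup_{\mathcal F}k^{-1}\sum_{i\le k}f(V_i)^2$. Put
$$b=u^{-3},\qquad\beta_k=2k\,E\psi\big(\|V\|/(b\sqrt k)\big).$$
By (5.1),
$$\sum_{k\in\mathcal G}\beta_k=O(u^8).\tag{5.6}$$
The terms with $\|V_i\|>b\sqrt k$ contribute at most $b\beta_k$ to $E_{\mathcal H}\hat\sigma_k$. For the other terms, symmetrisation and the contraction principle bound the expected supremum of the normalised sum of squares by $2\sigma^2(V)+CbE_{\mathcal H}\|\Gamma_k\|$. Hence
$$E_{\mathcal H}\hat\sigma_k=o(1/u)\quad\text{uniformly over }k\in\mathcal G\text{ with }\beta_k\le1.\tag{5.7}$$

*Step 3: Slices of the dual ball.* This is the only step that uses (a). By tightness there is a compact symmetric convex set $K_0$ with $P(G\in K_0)\ge1/2$ for all $n$. Isoperimetry for the gauge of $K_0$, together with Anderson's inequality, gives
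$$P(a_k\notin4uK_0)\le e^{-u^2}=o(1/|\mathcal G|).\tag{5.8}$$
Let $K=\{z\in4K_0:\|z\|\ge1/2\}$. For $z\in K$ and $\epsilon>0$ consider the slice
$$\mathcal F(z,\epsilon)=\{f\in\mathcal F:f(z)\ge\|z\|-\epsilon\}.$$
If $f$ is in this slice, $\lambda>0$ and $\Gamma$ is a centred Gaussian vector, then $\lambda f(\Gamma)\le\|z+\lambda\Gamma\|-\|z\|+\epsilon$. Apply (2.1) with $\lambda=\sqrt\epsilon/E\|\Gamma\|$. Inserting absolute values costs a factor 2 and a further term $\sigma(\Gamma)$. Thus
$$E\sup_{f\in\mathcal F(z,\epsilon)}|f(\Gamma)|\le C\big(\sqrt\epsilon\,E\|\Gamma\|+\sigma(\Gamma)\big).\tag{5.9}$$

Suppose now that $a_k\in uK$ and $\|a_k\|\le x$. For integers $0\le i\le4u^2$ define the $\mathcal H$-measurable seminorms
$$q_i(v)=\sup\big\{|f(v)|:f\in\mathcal F(a_k/u,\,(i+1)/u^2)\big\}.$$
There is a deterministic sequence $\theta_n\to0$ such that, whenever $\beta_k\le1$,
$$E_{\mathcal H}q_i(R_k)\le\theta_n(i+1)/u.\tag{5.10}$$
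For $R_k=Z_k(G_V)$ this follows from (5.9) and $E\|G_V\|\le\rho(V)$. For $R_k=Z_k(V)$, symmetrisation gives $E_{\mathcal H}q_i(R_k)\le\sqrt{2\pi}\,E_{\mathcal H}q_i(\Gamma_k)$. We then apply (5.9) given the $V_i$, followed by (5.5) and (5.7).

Let $y\ge\delta$, and suppose that $\|a_k+R_k\|>\|a_k\|+y/u$. Take $f=f_{a_k+R_k}$ and $i=\lfloor u(\|a_k\|-f(a_k))\rfloor$. Then $i\le4u^2$, and $f$ lies in the $i$th slice. Therefore
$$q_i(R_k)\ge f(R_k)>(y+i)/u .$$
Put $t=(y+i)/(2u)$. For large $n$ we have $t\ge b$ and, by (5.10), $2E_{\mathcal H}q_i(R_k)\le t$. Apply Lemma 5.2 in the first case and Gaussian concentration in the second. Since $u\sigma(V)\to0$, we obtain, after enlarging $\theta_n$,
$$P\big(\|a_k+R_k\|>\|a_k\|+y/u\,\big|\,\mathcal H\big)\le\sum_{i\ge0}e^{-(y+i)^2/\theta_n}+Cu^2\beta_k.\tag{5.11}$$
For $\beta_k>1$ this bound is trivial.

*Step 4: Summation over the grid.* By (5.2) with $t=u/8$, we have $\max_{k\le n}\|R_k\|\le u/4$ with probability tending to one. Indices with $\|a_k\|<u/2$ therefore do not contribute to the second probability in (5.4). By (5.8), only indices with $a_k\in uK$ remain.

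Distinguish the values $j=\lfloor u(x-\|a_k\|)\rfloor\ge0$. By Anderson's inequality and Lemma 5.1, each value compatible with $\|a_k\|\ge u/2$ has probability at most
$$Q(x-(j+1)/u)\le e^{2(j+1)}Q(x).$$
Moreover, $P(\|a_k\|\ge u/2)\le e^{-u^2/9}$ for large $n$. Using (5.11) with $y=j+\delta$, the second probability in (5.4) is at most
$$|\mathcal G|\,Q(x)\sum_{i,j\ge0}e^{2(j+1)-(i+j+\delta)^2/\theta_n}+Cu^2e^{-u^2/9}\sum_{k\in\mathcal G}\beta_k+o(1).$$
This tends to zero by (5.6) and $|\mathcal G|Q(x)=O(1)$. So (5.4) holds.

*Step 5: Conclusion.* The two cases of (5.4), together with Lemma 5.3, give
$$P\big(M_n(Y)>x+3\delta/u\big)\le P\big(M_n(G)>x-2\delta/u\big)+8h/\delta^2+o(1).$$
They also give the same inequality with $Y$ and $G$ interchanged. Both hold for every level $x$. Apply Proposition 5.4 and Lemma 5.1, and let $h\to0$ and then $\delta\to0$. ∎

**Proof of (b) ⇒ (c) and (b) ⇒ (d).** The second implication is immediate. For the first, let $n'=\lfloor n/\log n\rfloor$. Under $H_0$, the $k$th term of $T_n$ equals
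$$(1-k/n)^{-1/2}\big\|Z_k-\sqrt{k/n}\,Z_n\big\|.$$
We have $Z_n=O_P(1)$, and $M_n=O_P(u)$ by (5.2). So this term is $\|Z_k\|+o_P(1/u)$ uniformly in $k\le n'$.

The range $n'<k\le n/2$ meets $O(u^2)$ dyadic intervals. By (5.2), all its terms are below $3u/4$ with probability tending to one. The range $k>n/2$ is symmetric. Hence
$$T_n\vee\tfrac{3u}4=M'\vee M''\vee\tfrac{3u}4+o_P(1/u),\tag{5.12}$$
where $M'$ and $M''$ are the independent copies of $M_{n'}$ formed from the two ends of the sample. Since $\ell_{n'}\sim\ell_n$, (3.2) follows. Relation (5.12) uses only (M), so it holds for every norm. ∎

### 5.4 Necessity in Theorem 3.1

Suppose that (a) fails. After rescaling, there are unit vectors $x_j$ in a compact set and centred Gaussian vectors $G_j$ with
$$e_j:=E\|x_j+G_j\|-1>j^2\big\{(E\|G_j\|)^2+\sigma(G_j)\big\}.$$
Since $e_j\le E\|G_j\|$, we have $e_j\to0$. Choose $n=n_j\to\infty$ such that $u=u_{n_j}$ satisfies $u^2e_j\sim j$, and put $H_j=uG_j$. Then
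$$E\|H_j\|\to0,\qquad u\sigma(H_j)\to0.\tag{5.13}$$
Let $g$ be standard normal and let $I_j$ be Bernoulli with parameter $n_j^{-2}$, with $g$, $I_j$ and $H_j$ independent. The vectors
$$Y^{(j)}=gx_j+n_jI_jH_j,\qquad G^{(j)}=gx_j+H_j$$
have the same covariance. Let $\mathcal P$ consist of all their laws.

*The class satisfies (M).* Condition (i) is clear. The vector $Z_k(Y^{(j)})$ has the law of $gx_j+\xi H_j$, with an independent scalar $\xi$ satisfying $E\xi^2=1$. Since $H_j\to0$ in probability, (ii) follows.

For (iii) it suffices to consider $W=f(n_jI_jH_j)$ with $f\in\mathcal F$. If $t>n_j^2$, then $EW^21\{|W|>t\}\le EW^4/t^2\le C/t$. If $t\le n_j^2$, then
$$EW^2\cdot\log\log t\le\sigma^2(H_j)\log\log n_j^2 .$$
In this case $t\to\infty$ forces $j\to\infty$, and the bound tends to zero by (5.13).

*The limit theorem fails.* Fix $\tau>0$ and define $z$ by $\ell_nP(|g|>z)=\tau$, so that $z=u+o(1)$. With probability at least $1-1/n$, all $n$ copies of $I_j$ vanish. The sample is then a scalar Gaussian one. Under the law of $Y^{(j)}$ we therefore have
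$$P(M_n\le z)\to e^{-\tau},\qquad P(T_n\le z)\to e^{-2\tau}.\tag{5.14}$$

The function $\phi(t)=E\|tx_j+H_j\|-t$ is convex and nonincreasing, with $\phi(0)\to0$ and $\phi(u)=ue_j\sim j/u$. For $|t-u|\le1$ and large $j$, it follows that
$$\phi(t)\ge\phi(u)-\phi(0)/u\ge j/(2u).$$
Moreover, $E\|tx_j+H_j\|$ is even and convex in $t$. So for fixed $L>0$ and large $j$,
$$E\|tx_j+H_j\|\ge z+1/u\quad\text{whenever }|t|\ge z-L/u.$$
The variance of this norm is at most $\sigma^2(H_j)=o(u^{-2})$. Hence
$$\ell_nP(\|G^{(j)}\|>z)\ge(1-o(1))\,\ell_nP(|g|>z-L/u)\to\tau e^L .$$
As $L$ is arbitrary, $\ell_nQ(z)\to\infty$. By Proposition 5.4, also $P(M_n(G^{(j)})\le z)\to0$. Comparing with (5.14) and letting $\tau\to0$ shows that the suprema in (b), (c) and (d) have upper limit 1. This completes the proof of Theorem 3.1. ∎

### 5.5 The remaining results

**Proof of Proposition 2.2.**

*Part 1.* In dimension $d$, an Auerbach basis gives $E\|G\|\le d\,\sigma(G)$. For a 2-smooth norm, the symmetry of $G$ gives $E\|x+G\|\le\|x\|+CE\|G\|^2/\|x\|$.

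Now let $x\ne0$ be a compact operator. Let $\Pi$ and $\Pi'$ project on its right and left singular vectors with singular values above $\|x\|/2$. Their common rank $N$ is bounded when $x$ ranges over a compact set $K\not\ni0$. For unit vectors $v,w$ put $s=|v-\Pi v|$ and $t=|w-\Pi'w|$. Then
$$\langle w,xv\rangle\le\|x\|\Big(1-\frac{s^2+t^2}4\Big),\qquad\langle w,Gv\rangle\le\|\Pi'G\Pi\|+(s+t)\|G\|.$$
Maximising over $s$ and $t$ gives
$$\|x+G\|\le\|x\|+\|\Pi'G\Pi\|+2\|G\|^2/\|x\|.$$
Since $E\|\Pi'G\Pi\|\le N\sigma(G)$, (2.1) follows. The space $c_0$ is the subspace of diagonal operators.

*Part 2.* In $\ell^p$ take $x=e_0$ and $G=tN^{-1/p}\sum_{i=1}^Ng_ie_i$. As $N\to\infty$, we have $\sigma(G)=tN^{-1/2}\to0$ and $\|G\|\to c_pt$, where $c_p=(E|g_1|^p)^{1/p}$. Hence $E\|x+G\|-1\to(1+c_p^pt^p)^{1/p}-1$, which is not $O(t^2)$ as $t\to0$. Both $L^p[0,1]$ and $C[0,1]$ contain $\ell^p$ isometrically.

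*Part 3.* Fix a unit vector $x$, let $f=f_x$, and put $\|z\|'=\|z\|+\eta\|z-f(z)x\|$. Then
$$E\|x+G\|'-1\ge\eta\,(E\|G\|-\sigma(G)).$$
By Dvoretzky's theorem, for every $t>0$ there is a $G$ with $E\|G\|=t$ and $\sigma(G)\le t^2$. Letting $t\to0$ contradicts (2.1) for $\|\cdot\|'$. ∎

**Proof of Theorem 3.3.** In both parts $Y=\sum_jV_j$, where the independent summands $V_j$ live on disjoint blocks of $N_j$ coordinates. Put $a_j=2^{-j}$. Let $U_j$ be uniformly distributed on the $2N_j$ signed coordinate vectors of block $j$.

We choose $N_j$ and increasing integers $n_j$ inductively. At stage $j\ge2$, the vector $Y'=\sum_{i<j}V_i$ is finite-dimensional, so Theorem 3.1 applies to it. Let $G'$ be its Gaussian limit, and define $x=x(n)$ by $\ell_nP(\|G'\|>x)=1/j$.

*Part 1.* Work in $\ell^p$ with $V_j=a_jN_j^{1/2-1/p}U_j$. Then $\|V_j\|\le a_j$. Each coordinate of $V_j$ has variance $a_j^2N_j^{-2/p}$, so $\rho(V_j)\le a_j$. Thus $Y$ is bounded and satisfies (M).

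Since $p<2$, we have $x\big(x-(x^p-(a_j/2)^p)^{1/p}\big)\to\infty$ as $n\to\infty$. By Theorem 3.1 and Lemma 5.1 we can choose $n=n_j$ with
$$P(M_n(Y')\le x-n^{-1/2})\ge1-2/j,\qquad\ell_nP\big(\|G'\|^p>x^p-(a_j/2)^p\big)\ge j.$$
Then choose $N_j$ so large that $\|V_j\|\le a_j/n_j$ and $P(\|G_{V_j}\|\ge a_j/2)\ge1/2$.

The blocks $i\ge j$ change $M_{n_j}$ by at most $n_j^{-1/2}$. On the other hand, $\|G\|^p\ge\|G'\|^p+\|G_{V_j}\|^p$. With $y_j=x(n_j)$ we obtain
$$P(M_{n_j}\le y_j)\to1,\qquad\ell_{n_j}Q(y_j)\to\infty.$$

*Part 2.* Give block $j$ the norm $|z|_j=\sum_{i\le n_j}i^{-1/2}z_i^*$, where $z^*$ is the decreasing rearrangement of the absolute coordinates. The $\ell^1$-sum of these blocks embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem. Put $V_j=a_jU_j$.

Partial sums $S_k$ of copies of $U_j$ satisfy $|S_k|_j\le2\sqrt{k\wedge n_j}\,\|S_k\|_\infty$. For $k\le N_j^{1/3}$, a coordinate is repeated with probability at most $k^2/N_j$, so $E\|S_k\|_\infty\le2$. For all $k$, fourth moments give $E\|Z_k\|_\infty\le(1/k+3/N_j)^{1/4}$. Given $n_j$, we can therefore take $N_j$ so large that
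$$\rho(V_j)\le4a_j,\qquad E|G_{V_j}|_j\le a_j/n_j,\qquad n_j^2/N_j\le1/j.$$
Again $Y$ is bounded and satisfies (M). The integer $n=n_j$ is chosen beforehand so that
$$P(M_n(Y')>x-a_j/2)\ge1-1/j,\qquad2\ell_n/(a_jn)\le1/j.$$

With probability at least $1-1/j$, the first $n_j$ copies of $U_j$ use distinct coordinates. In that case $|Z_k(V_j)|_j\ge a_j$ for all $k\le n_j$, so $M_{n_j}(Y)\ge M_{n_j}(Y')+a_j$. On the other hand, $E\|G-G'\|\le1/n_j$. With $y_j=x(n_j)+a_j/2$, Markov's inequality gives
$$P(M_{n_j}>y_j)\to1,\qquad\ell_{n_j}Q(y_j)\le2/j\to0.$$

In both parts, the claim for $T_n$ follows from (5.12) and Lemma 5.1, along sample sizes $n$ with $\lfloor n/\log n\rfloor=n_j$. ∎

**Proof of Proposition 3.4.** Let $\Sigma_k=E[YY^{\top}1\{|Y|\le\sqrt k\}]$. Dierickx & Einmahl (2018, Theorem 2.3(b)) construct a standard Gaussian random walk $W_k$ with the following property. Almost surely, for all large $k$,
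$$|S_k|\ge\tfrac43\sqrt{k\log\log k}\quad\text{implies}\quad|S_k-\Sigma_k^{1/2}W_k|<2\sqrt k/\log\log k .$$
Let $g$ be standard normal in $\mathbb R^d$ and let $\ell_nP(|g|>x)=1$. Since $\Sigma_k\le\Sigma_n$ for $k\le n$, this coupling and (5.3) give
$$P(M_n\le x)\ge P\big(M_n(\Sigma_n^{1/2}g)\le x-Cu^{-2}\big)-o(1).$$

Suppose that the tail condition fails. Then along a subsequence, $\Sigma_n\le I$ has an eigenvalue at most $1-c/u^2$, for some $c>0$. So $|\Sigma_n^{1/2}g|^2$ is stochastically smaller than $|g|^2(1-c\omega^2/u^2)$, where $\omega$ is the first coordinate of $g/|g|$ and is independent of $|g|$. Along this subsequence,
$$\limsup\ell_nP\big(|\Sigma_n^{1/2}g|>x-Cu^{-2}\big)\le Ee^{-c\omega^2/2}<1.$$
Proposition 5.4 now gives $\liminf P(M_n\le x)>e^{-1}$ along the subsequence, which contradicts (3.1). ∎

**Proof of Theorem 4.1.** Write $\|\xi\|_\kappa=(E\|\xi\|^\kappa)^{1/\kappa}$. In a space of type 2, independent centred vectors satisfy $\|\sum\xi_i\|_\kappa\le C(\sum\|\xi_i\|_\kappa^2)^{1/2}$. Splitting into residue classes, a centred stationary $m$-dependent sequence therefore satisfies
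$$\Big\|\sum_{i\in I}\xi_i\Big\|_\kappa\le C\sqrt{m|I|}\,\|\xi_0\|_\kappa .\tag{5.15}$$
Let $Y_i^{[m]}=E[Y_i\mid\varepsilon_{i-m},\dots,\varepsilon_{i+m}]$. By Jensen's inequality, $\|Y_0-Y_0^{[m]}\|_\kappa\le Cm^{-\gamma}$. Apply (5.15) to $Y^{[2^{r+1}m]}-Y^{[2^rm]}$ and sum over $r\ge0$. This gives
$$\|S_k(Y-Y^{[m]})\|_\kappa\le Cm^{1/2-\gamma}\sqrt k,\qquad\|S_k(Y)\|_\kappa\le C\sqrt k.$$

As in Torgovitski (2014), we use the maximal inequality of Móricz (1976), whose proof is valid in any normed space. It says that a stationary sequence with $\|S_k\|_\kappa\le\eta\sqrt k$ for all $k$, where $\kappa>2$, also has $\|\max_{j\le k}\|S_j\|\|_\kappa\le C\eta\sqrt k$. Hence, if $I$ is covered by $J$ dyadic intervals,
$$\big\|\max_{k\in I}\|Z_k\|\big\|_\kappa\le C\eta J^{1/\kappa}.\tag{5.16}$$

*Independent blocks.* For $m\ge2$ put $L=m^4$ and
$$\xi_r=L^{-1/2}\sum_{i=(r-1)L+m+1}^{rL-m}Y_i^{[m]}.$$
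The $\xi_r$ are i.i.d., because each depends only on the innovations in its own block. By the bounds above,
$$\|Z_{rL}(Y)-Z_r(\xi)\|_\kappa\le\eta_m:=C(m^{1/2-\gamma}+m^{-1})\quad\text{for all }r.\tag{5.17}$$
For fixed $m$, type 2 implies that $Z_r(\xi)$ converges in law to a Gaussian vector $G_m$. By (5.17), the laws of $Z_k(Y)$ form a Cauchy sequence in the Prokhorov metric. Their limit is the Gaussian law of $G=\lim_mG_m$. Uniform integrability identifies its covariance as the long run covariance. Passing to the limit in (5.17) gives a coupling with $E\|G-G_m\|^2\le\eta_m^2$. We rescale so that $\sigma(G)=1$.

The laws of $\xi_1$, for all large $m$, form a class satisfying (M). Conditions (i) and (iii) follow from $\sigma(G_m)\to1$ and the bounded $\kappa$th moments. Condition (ii) holds for each single $m$. It holds uniformly because, by (5.17), $Z_r(\xi)$ is within $\eta_m\to0$ of the tight family $\{Z_k(Y)\}$.

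*Comparison of the maxima.* Let $m=m_n$ be the integer part of a power of $\log n$ so large that $\eta_m\le1/\log n$. Then
$$P(\|G-G_m\|>u^{-2})\le u^4/(\log n)^2=o(1/\ell_n).$$
So every level for $G$ is a level for $G_m$ with the same $\tau$. Put $r_n=\lceil\log n\rceil$. Three estimates compare the two maxima.

- By (5.16), the indices $k\le r_nL$ for $Y$ and $r\le r_n$ for $\xi$ contribute $O_P(u^{2/\kappa})=o_P(u)$.
- By (5.16) and (5.17), $\max_{r\le n}\|Z_{rL}(Y)-Z_r(\xi)\|=O_P((\log n)^{1/\kappa-1})=o_P(1/u)$.
- The variables $L^{-1/2}\max_{j\le L}\|S_{rL+j}-S_{rL}\|$ are bounded in $L^\kappa$. After division by $\sqrt r$, their maximum over $r\ge r_n$ is $O_P(r_n^{1/\kappa-1/2})=o_P(1/u)$.

Within the blocks $r\ge r_n$, the normalisation $\sqrt k$ changes only by a factor $1+O(1/r_n)$. Consequently
$$M_n(Y)\vee\tfrac u2=M_{\lfloor n/L\rfloor}(\xi)\vee\tfrac u2+o_P(1/u).$$
Since $\ell_{\lfloor n/L\rfloor}\sim\ell_n$, the uniformity in Theorem 3.1 yields (3.1).

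*The CUSUM.* The time-reversed series satisfies the same assumptions and has the same limit $G$. Relation (5.12) follows as before, with (5.16) in place of (5.2), except that $M'$ and $M''$ are now dependent. Their block approximations depend on the innovations with indices in $[1,n']$ and in $(n-n',n]$, respectively. These approximations are independent, which gives (3.2). ∎

**Proof of Corollary 4.2.** Zolotarev (1961) showed that, as $t\to\infty$,
$$Q(\sqrt{\lambda_1}\,t)\sim\Lambda\,P(\chi_d^2>t^2),\qquad\Lambda=\prod_{j>d}(1-\lambda_j/\lambda_1)^{-1/2}.$$
For $t=(b_d(\log n)+y)/a(\log n)$, the chi-square tail gives $\ell_nP(\chi_d^2>t^2)\to e^{-y}$. Insert $y=x+\log\Lambda$ in (3.2). ∎
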